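# Any n − 1 strictly decreasing convergence curves are simultaneously possible for GMRES with orthogonal right-hand sides

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $n-1$ orthonormal vectors in $\mathbb C^n$ be given, each with a sequence $1=f(0)>f(1)\ge\dots\ge f(n-1)>0$. It is shown that there is a single complex $n$ by $n$ matrix, with any prescribed nonzero eigenvalues, for which GMRES generates each sequence of residual norms from the corresponding right-hand side. For $n\ge3$ the number $n-1$ cannot be replaced by $n$, whatever the eigenvalues are. A version for nonorthogonal right-hand sides holds under additional conditions on the curves. In particular, for any $s<n$ linearly independent right-hand sides, arbitrary strictly decreasing positive residual norms can be prescribed for the first $n-s$ steps.

**Key words.** GMRES, convergence curves, multiple right-hand sides, prescribed eigenvalues

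## 1. Introduction

Consider a system $Ax=b$ with a nonsingular matrix $A\in\mathbb C^{n\times n}$. Started from zero, the GMRES method [11] produces at step $k$ a residual of norm

$$f(k)=\operatorname{dist}\bigl(b,AK_k(A,b)\bigr),\qquad K_k(A,b)=\operatorname{span}\{b,Ab,\dots,A^{k-1}b\}.$$

We say that GMRES$(A,b)$ *generates* $f$. By a *curve* we mean a sequence $f(0)\ge\dots\ge f(n-1)>f(n)=0$.

Building on [5], Greenbaum, Pták, and Strakoš [4, Theorem 2.1] proved that every curve is generated by some matrix with prescribed nonzero eigenvalues. All such systems were parametrized in [1]. Later work showed that Ritz values [3] or harmonic Ritz values [2] can be prescribed as well, and treated restarted GMRES [12].

Two papers are closest to the present one. Kubínová and Soodhalter [6] prescribe the convergence of block GMRES with $s$ right-hand sides. That method minimizes over the sum of the Krylov spaces, and in their setting it ends after $n/s$ steps. Matalon and Spillane [9] prescribe several curves for one system by varying the inner product or the side on which a preconditioner is applied.

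We ask whether one matrix with prescribed eigenvalues can generate independently prescribed curves, of full length, for several given right-hand sides. A direct sum of matrices from [4] does not do this, because the lengths of the runs would add up to at most $n$. In a run of full length the Krylov vectors of one right-hand side already span $\mathbb C^n$, so the runs cannot be separated.

Let $b_1,\dots,b_s$ be linearly independent, with $1\le s\le n-1$, and let $f_1,\dots,f_s$ be curves with $f_i(0)=\|b_i\|$. Put

$$m_i=n-s+i-1,\qquad \rho_i=\operatorname{dist}(b_i,\operatorname{span}\{b_1,\dots,b_{i-1}\}).$$

Section 2 gives a positive answer under either of the following assumptions.

**(A)** The vectors $b_i$ are pairwise orthogonal, and $f_i(m_i)<f_i(0)$ for all $i$.

**(B)** For $i=2,\dots,s$, we have $f_i(0)>f_i(1)>\dots>f_i(m_i)$ and $f_i(m_i)<\rho_i$.

For $s=1$, assumption (B) is empty and the result is the theorem of [4]. For $s=n-1$ it prescribes $(n-1)^2$ residual norms in place of $n-1$. Section 3 shows that for $n\ge3$ the corresponding statement about $n$ orthogonal vectors is false for every spectrum.

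As in [4], the matrix is obtained from a companion matrix by a similarity transformation. The work lies in finding one transformation that suits all the right-hand sides. For this we use limits of Krylov flags of a Jordan block, whose closure is known as the Peterson variety. Related families of flags indexed by binary trees, and related degenerations, appear in [7, 8], but no results from those papers are needed. The one nonelementary tool is a fixed point theorem of Maxwell [10].

Arithmetic is exact throughout, and the matrix may be complex even when the data are real.

## 2. Constructing one matrix with several given convergence curves and prescribed eigenvalues

We first find nested subspaces at the required distances from the right-hand sides. We then approximate all of them by Krylov residual spaces of one matrix, and finally remove the approximation error.

Write $E_k=\operatorname{span}\{e_1,\dots,e_k\}$ and $E_0=0$. A *flag* $F$ in $\mathbb C^d$ is a chain $0=F_0\subset F_1\subset\dots\subset F_d$ with $\dim F_k=k$. Let $P_k$ be the Euclidean orthogonal projector onto $F_k\ominus F_{k-1}$. For two flags put

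$$\operatorname{gap}(F,F')=\sum_k\|P_k-P'_k\|,\qquad S(F,F')=\sum_kP'_kP_k. \tag{1}$$

Then $\|S(F,F')-I\|\le\operatorname{gap}(F,F')$. If the gap is less than 1, then $S(F,F')$ maps each $F_k$ onto $F'_k$.

### 2.1. Flags at prescribed distances

We define *split families* of flags recursively. They depend continuously on a parameter $\theta$. In $\mathbb C^1$ the only flag is a split family. For $d\ge2$, take

- a fixed index $r\in\{1,\dots,d-1\}$;
- a continuous complex function $c(\theta)$, nowhere zero if $r>1$;
- split families $L(\theta)$ in $\mathbb C^r$ and $M(\theta)$ in $\mathbb C^{d-r}$.

Define injective maps $\iota:\mathbb C^r\to\mathbb C^d$ and $\sigma:\mathbb C^{d-r}\to\mathbb C^d$ by

$$\iota e_k=ce_k\quad(k<r),\qquad \iota e_r=ce_r+e_d,\qquad \sigma e_k=e_{r-1+k}.$$

The space $Y=\iota\mathbb C^r$ is complementary to the range of $\sigma$. The resulting split family is

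$$F_k=\iota L_k\quad(k\le r),\qquad F_{r+k}=Y+\sigma M_k. \tag{2}$$

A *datum* is an inner product on $\mathbb C^d$, linear in its first argument, together with a nonzero vector $p=\sum p_ke_k$. In this subsection, norms and distances refer to that inner product. A datum is *diagonal* if all $p_k\ne0$ and the norm of every linear functional $\ell$ is given by

$$\|\ell\|^2=\sum_kD_k|\ell(e_k)|^2+\kappa|\ell(p)|^2,\qquad D_1\ge0,\quad D_2,\dots,D_d,\kappa>0. \tag{3}$$

Let $1=\tau_0\ge\dots\ge\tau_d=0$. A datum *attains $\tau$ stably* if there is a split family, parametrized by all data in a neighborhood of it, such that $\operatorname{dist}(p,F_k)=\tau_k\|p\|$ for all $k$ throughout that neighborhood.

**Lemma 2.1.** *A datum attains $\tau$ stably in each of these cases:*

*(a) $\tau$ is strictly decreasing;*

*(b) $p\in E_1$ and $\tau_{d-1}>0$;*

*(c) the datum is diagonal.*

*Proof.* We use induction on $d$, the case $d=1$ being trivial.

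Suppose that $r$ and a continuous $c$ have been found with $\operatorname{dist}(p,Y)=\tau_r\|p\|$ near the given datum. Let $p'$ be the orthogonal projection of $p$ onto $Y$. Call $(Y,p')$ the *lower datum* and $(\mathbb C^d/Y,\,p+Y)$ the *upper datum*, with coordinates supplied by $\iota$ and $\sigma$. Both depend continuously on the original datum. By Pythagoras' theorem, it suffices that they stably attain, respectively,

$$\tau'_k=\Bigl(\frac{\tau_k^2-\tau_r^2}{1-\tau_r^2}\Bigr)^{1/2},\qquad \tau''_k=\frac{\tau_{r+k}}{\tau_r}. \tag{4}$$

A part of dimension one imposes no condition and is ignored. We use three rules to find $r$ and $c$.

**Rule I.** If $\tau_1=1$ and $\langle e_1,p\rangle\ne0$, take $r=1$ and $c=-\langle e_d,p\rangle/\langle e_1,p\rangle$. Then $Y\perp p$.

**Rule II.** If $\tau_{d-1}=0$ and $p_{d-1}p_d\ne0$, take $r=d-1$ and $c=p_{d-1}/p_d$. Then $p\in Y$.

**Rule III.** Suppose that

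$$\operatorname{dist}(p,E_r+\mathbb Ce_d)<\tau_r\|p\|<\operatorname{dist}(p,E_{r-1}). \tag{5}$$

The projection $g$ of $p$ onto the plane $(E_r+\mathbb Ce_d)\ominus E_{r-1}$ is then nonzero. Choose $g'\perp g$ in this plane with $\|g'\|=\|g\|$. For a unique $\psi\in(0,\pi/2)$, the distinct spaces

$$E_{r-1}+\mathbb C(g\cos\psi+\zeta g'\sin\psi),\qquad|\zeta|=1,$$

all have distance $\tau_r\|p\|$ from $p$. All but at most two have the form $Y$ with $c\ne0$. So infinitely many values of $c$ are available. Each extends continuously to nearby data, since $g$, $g'$, and $\psi$ do.

If $\tau_1<1$ and $\tau_{d-1}>0$, let $r$ be the least index satisfying the left inequality in (5). It exists because $r=d-1$ qualifies. If $r=1$, the right inequality holds too. If $r>1$, then

$$\tau_r\|p\|\le\tau_{r-1}\|p\|\le\operatorname{dist}(p,E_{r-1}+\mathbb Ce_d)\le\operatorname{dist}(p,E_{r-1}), \tag{6}$$

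and Rule III applies as soon as one of these inequalities is strict.

*Case (a).* The first inequality in (6) is strict, and both sequences (4) are strictly decreasing.

*Case (b).* Rule I or Rule III applies with $r=1$, and the upper datum again satisfies (b).

*Case (c).* For a subspace $Z$ not containing $p$,

$$\operatorname{dist}(p,Z)^{-1}=\min\{\|\ell\|:\ell(p)=1,\ \ell|_Z=0\}.$$

If $Z$ is a proper coordinate subspace containing $e_1$, then (3) gives

$$\operatorname{dist}(p,Z)^{-2}=\kappa+\Bigl(\sum_{e_k\notin Z}|p_k|^2/D_k\Bigr)^{-1}.$$

Hence the last inequality in (6) is strict. For $Z=0$ the minimizer is $\phi=\langle\cdot,p\rangle/\|p\|^2$. By (3), the vector with entries $\phi_k=\phi(e_k)$ is a positive multiple of

$$(\bar p_1/D_1,\dots,\bar p_d/D_d)\ \text{ if }D_1>0,\qquad(\bar p_1,0,\dots,0)\ \text{ if }D_1=0. \tag{7}$$

In particular $\phi_1\ne0$, so one of the three rules applies. It remains to show that the lower and upper data can be kept diagonal.

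The functionals on $\mathbb C^d/Y$ are those that vanish on $E_{r-1}$ and satisfy $\ell(e_d)=-c\,\ell(e_r)$. Thus (3) holds for the upper datum with weights $D_r+|c|^2D_d,D_{r+1},\dots,D_{d-1}$. The coordinates of $p+Y$ are $p_r-cp_d,p_{r+1},\dots,p_{d-1}$. Under Rule III the first is nonzero after one value of $c$ is excluded. Under Rule I it is nonzero because

$$\phi_1(p_1-cp_d)=\phi_1p_1+\phi_dp_d>0.$$

For the lower datum let $r\ge2$. Give $\operatorname{span}\{e_r,e_d\}$ an auxiliary inner product in which $e_r,e_d$ are orthogonal with squared norms $1/D_r,1/D_d$. Replace these two vectors by $y=ce_r+e_d$ and a nonzero vector orthogonal to $y$ in the auxiliary inner product. Formula (3) keeps its form in the new basis.

The coefficient of $y$ in $p$ is a positive multiple of $\bar cp_r/D_r+p_d/D_d$. It is nonzero under Rule II, and also under Rule III after one more value of $c$ is excluded. Let $\hat p$ be the part of $p$ along $e_1,\dots,e_{r-1},y$.

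The norm of a functional on $Y$ is the least norm of an extension. Minimizing (3) over the values on the other basis vectors leaves the weights of $e_1,\dots,e_{r-1},y$ unchanged, and turns the remaining terms into $\kappa'|\ell(\hat p)|^2$ with $\kappa'>0$. So $(Y,\hat p)$ is diagonal. Formula (7) needs only $p_1\ne0$. Applied in the new basis to $p$ and to $\hat p$, it shows that $\phi|_Y$ is a nonzero multiple of $\langle\cdot,\hat p\rangle$. Hence $p'$ is a nonzero multiple of $\hat p$, and $(Y,p')$ is diagonal. ∎

### 2.2. Approximation by Krylov flags

Let $\Pi_k$ denote the polynomials of degree less than $k$. If $\chi$ is monic of degree $d$ and $y$ is coprime to $\chi$, the spaces $y\Pi_k\bmod\chi$ form a flag $\mathcal K_\chi(y)$ in $\Pi_d$. They are the Krylov spaces of $y$ for multiplication by $z$ modulo $\chi$. For $\chi=z^d$ we write $\mathcal K_d(y)$.

Let $d=r+j$ with $r\ge0$ and $j\ge1$, and let $u,v$ be polynomials with constant term 1. Denote by $u*v$ the flag in $\Pi_d$ generated by the ordered basis

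$$z^ju,\dots,z^{d-1}u,\ \ v,zv,\dots,z^{j-1}v\pmod{z^d}. \tag{8}$$

The first group is empty if $r=0$.

**Lemma 2.2.** *Let $\chi,\alpha,\gamma$ be monic of degrees $d,j,r$ and tend to $z^d,z^j,z^r$. Suppose that*

$$\alpha\gamma u\equiv\delta v\pmod\chi\quad\text{for some scalar }\delta\ne0.$$

*Then $\alpha u$ is eventually coprime to $\chi$, and $\mathcal K_\chi(\alpha u)\to u*v$. The convergence is uniform for $u,v$ of bounded degree in compact sets.*

*Proof.* The zeros of $\chi$ tend to 0, so $v$, and hence $y=\alpha u$, is eventually coprime to $\chi$. Since $\Pi_{r+k}=\Pi_r+\gamma\Pi_k$ and $\gamma y\equiv\delta v$, the flag is generated by

$$y,\dots,z^{r-1}y,\ \ v,\dots,z^{j-1}v\pmod\chi.$$

These vectors converge to the basis (8). ∎

For positive weights $w_1,\dots,w_{d-1}$ define $J:\Pi_d\to\mathbb C^d$ by

$$Jz^{d-k}=\frac{e_k}{w_1\cdots w_{k-1}},\qquad k=1,\dots,d.$$

A statement holds for *sufficiently separated* weights if it holds whenever each $w_k$ is below a suitable positive bound depending on $w_1,\dots,w_{k-1}$. Finitely many such statements can be satisfied together, even if they concern different consecutive blocks of the weights. This is what will allow one matrix to serve all the right-hand sides.

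**Lemma 2.3.** *Let $F$ be a split family in $\mathbb C^d$ parametrized by a closed Euclidean ball $\Theta$, and let $\varepsilon>0$. For sufficiently separated weights there is a continuous family $y_\theta\in\Pi_d$ with constant term 1 such that*

$$\operatorname{gap}\bigl(J\mathcal K_d(y_\theta),F(\theta)\bigr)<\varepsilon\qquad(\theta\in\Theta).$$

*Proof.* The case $d=1$ is trivial. Let $F$ be given by (2), and put $j=d-r$. By induction, approximate $L$ by $J\mathcal K_r(u)$ using the weights $w_1,\dots,w_{r-1}$. Approximate $M$ by $J\mathcal K_j(v)$ using the weights $w_r,\dots,w_{d-2}$. By uniform continuity of (2), we may replace $L,M$ by these approximations while changing $F$ by less than $\varepsilon/2$.

Fix these weights and let $w_{d-1}\to0$, so that $\omega=w_r\cdots w_{d-1}\to0$. All limits below are uniform on $\Theta$. The map $J'=w_1\cdots w_{r-1}J$ satisfies

$$J'1=e_d/\omega,\qquad J'z^j=e_r,$$

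and its restriction to $z\Pi_{d-1}$ does not depend on $w_{d-1}$.

Form $u*v$ in $\Pi_{d-1}$, with $d-1=(r-1)+j$. Then (2) reads

$$F_k=\mathbb C\bigl(e_d+cJ'(z^ju)\bigr)+J'\bigl(z\,(u*v)_{k-1}\bigr).$$

On the other hand, any $y\in\Pi_d$ with $y(0)\ne0$ satisfies

$$J\mathcal K_d(y)_k=\mathbb C\,J'y+J'\bigl(z\,\mathcal K_{d-1}(y)_{k-1}\bigr).$$

So it suffices to choose $y$ such that $\mathcal K_{d-1}(y)\to u*v$ and a multiple of $J'y$ tends to $e_d+cJ'(z^ju)$.

If $r=1$, then $u=1$. Take $y=v+(c/\omega)z^{d-1}$. Then $\mathcal K_{d-1}(y)=u*v$ and $\omega J'y\to e_d+ce_1$.

If $r>1$, let $h=v/u\bmod z^{d-1}$. For small complex $\eta$, the equation $\zeta^{d-1}=h(\eta\zeta)$ has simple roots $\zeta_1,\dots,\zeta_{d-1}$. They are continuous in $(\eta,\theta)$ and tend to the $(d-1)$st roots of unity. Put

$$\alpha=\prod_{l\le j}(z-\eta\zeta_l),\qquad\gamma=\prod_{l>j}(z-\eta\zeta_l),\qquad y=\alpha u.$$

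Then $\alpha\gamma=z^{d-1}-\eta^{d-1}h$. Also $y(0)=\nu\eta^j(1+o(1))$ for a constant $\nu$ of modulus 1.

Since $c$ has no zero on the ball $\Theta$, there is a continuous $\eta(\theta)\ne0$ with $\nu\eta^j=\omega/c$. It tends to 0, so Lemma 2.2 gives $\mathcal K_{d-1}(y)\to u*v$. Moreover $y\to z^ju$ and $y(0)/\omega\to1/c$, whence $cJ'y\to e_d+cJ'(z^ju)$. Finally, divide $y$ by its constant term. ∎

### 2.3. Assembling the matrix

Assume (A) or (B), and let $\lambda_1,\dots,\lambda_n$ be nonzero.

We may suppose that $s=n-1$. Otherwise adjoin $n-1-s$ orthonormal vectors, orthogonal to all the $b_i$, with strictly decreasing curves. Put them first under (A), and directly after $b_1$ under (B). The assumption is preserved, now with $m_i=i$.

**Step 1: flags with the exact distances.** For an extra vector $x$, put

$$X(x)=[x,b_1,b_2,\dots,b_{n-1}]\ \text{ under (A)},\qquad X(x)=[b_1,x,b_2,\dots,b_{n-1}]\ \text{ under (B)}.$$

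Let $r_i=i$, except that $r_1=0$ under (B). Then $Xe_{r_i+1}=b_i$.

Choose an orthonormal basis $q_1,\dots,q_n$ with $\operatorname{span}\{q_1,\dots,q_i\}=\operatorname{span}\{b_1,\dots,b_i\}$ for $i<n$. Let $x=\sum\xi_kq_k$ with all $\xi_k>0$ and $\xi_n=1$. Then $X$ is nonsingular, and for $r_i>0$,

$$\operatorname{dist}(b_i,XE_{r_i})^2=\rho_i^2\,\frac{\xi_{i+1}^2+\dots+\xi_n^2}{\xi_i^2+\dots+\xi_n^2}.$$

For these $i$ we have $0<f_i(i)<\rho_i$. We can therefore choose $\xi_{n-1},\xi_{n-2},\dots$ successively so that the right side equals $f_i(i)^2$. Under (B), fix $\xi_1=1$.

The Jacobian of these equations is triangular with nonzero diagonal. Let $\theta=(\Delta_1,\dots,\Delta_{n-1})$ be a tuple of small $n$ by $n$ matrices. The implicit function theorem gives a continuous $x(\theta)$ such that the matrices

$$G_i(\theta)=X(x(\theta))+\Delta_i$$

are nonsingular and satisfy $\operatorname{dist}(b_i,G_iE_{r_i})=f_i(r_i)$ for all $i$.

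Fix $i$ and write $r=r_i$. Equip $\mathbb C^n$ with the inner product $\langle G_i\cdot,G_i\cdot\rangle$, and put $p=G_i^{-1}b_i$ and $\tau_k=f_i(k)/f_i(0)$. Form the lower datum on $E_r$ (if $r>0$) and the upper datum on $\mathbb C^n/E_r$, in the standard coordinates, with targets (4). At $\theta=0$ we have $p=e_{r+1}$, and Lemma 2.1 applies to both:

- The upper datum satisfies (b).
- Under (B), the lower datum satisfies (a).
- Under (A), the lower datum is diagonal. Indeed, $Xp'$ is a nonzero multiple of $x-\sum_{k<i}\xi_kq_k$, and each $q_k$ with $k<n$ is a multiple of $b_k$. So all coordinates of $p'$ are nonzero. The vectors $p',e_2,\dots,e_r$ form an orthogonal basis of $E_r$, which gives (3) with $D_1=0$.

On a small closed ball $\Theta$ centered at 0, we thus obtain split families $L^i$ and $M^i$. Define a flag $W^i$ by $W^i_k=L^i_k$ for $k\le r$ and $W^i_{r+k}/E_r=M^i_k$. Then

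$$\operatorname{dist}\bigl(b_i,G_i(\theta)W^i_k(\theta)\bigr)=f_i(k)\qquad\text{for all }i,k\text{ and }\theta\in\Theta. \tag{9}$$

The ball $\Theta$ is fixed from now on.

**Step 2: one choice of weights.** Let $\varepsilon>0$, and write $r=r_i$ and $j=n-r$. Apply Lemma 2.3 to $L^i$ with the weights $w_1,\dots,w_{r-1}$, and to $M^i$ with the weights $w_{r+1},\dots,w_{n-1}$. This gives continuous families $u_i$ and $v_i$, where we put $u_i=1$ if $r=0$.

The first $r$ spaces of $J(u_i*v_i)$ form the approximation to $L^i$. The others, taken modulo $E_r$, form the approximation to $M^i$. Also,

$$w_1\cdots w_r\,J(z^{j-1}u_i)=e_{r+1}+w_r\,g_i(\theta),$$

where $g_i$ is continuous in $\theta$ and involves only the weights $w_1,\dots,w_{r-1}$. Hence one choice of sufficiently separated weights gives, for all $i$ and all $\theta\in\Theta$,

$$\operatorname{gap}\bigl(J(u_i*v_i),W^i\bigr)<\varepsilon,\qquad\|w_1\cdots w_r\,J(z^{j-1}u_i)-e_{r+1}\|<\varepsilon. \tag{10}$$

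Fix such weights.

**Step 3: the eigenvalues.** For small $t>0$ let $\chi(z)=\prod_l(z-t\lambda_l)$. Let $C$ be multiplication by $z$ modulo $\chi$, transferred to $\mathbb C^n$ by $J$. Its eigenvalues are $t\lambda_1,\dots,t\lambda_n$. Put

$$h_i=v_i/u_i\bmod\chi,\qquad\delta_i=-\chi(0)/h_i(0).$$

As $t\to0$, the polynomials $h_i$ stay bounded and $h_i(0)\to1$, uniformly on $\Theta$. Thus $\delta_i\ne0$, and $(\chi+\delta_ih_i)/z$ is a monic polynomial tending to $z^{n-1}$.

Order its $n-1$ zeros in any way, counting multiplicities. Let $\beta_i$ be the monic polynomial with the first $j-1$ zeros, and $\gamma_i$ the one with the other $r$. Then $(z\beta_i)\gamma_iu_i\equiv\delta_iv_i\pmod\chi$. Define

$$a_i=w_1\cdots w_r\,J(\beta_iu_i),\qquad V^i=J\mathcal K_\chi(z\beta_iu_i).$$

By construction $V^i_k=CK_k(C,a_i)$. By Lemma 2.2 and (10), we can fix $t$ so small that

$$\operatorname{gap}(V^i,W^i)<2\varepsilon,\qquad\|a_i-e_{r_i+1}\|<2\varepsilon \tag{11}$$

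for all $i$, all $\theta\in\Theta$, and all orderings.

**Step 4: removing the error.** Let $T$ map each $a_i$ to $b_i$, and map the unused unit vector to $x(\theta)$. That unit vector is $e_1$ under (A) and $e_2$ under (B). Let $S_i=S(W^i,V^i)$, as in (1). By (11), for small $\varepsilon$ these matrices are well defined and nonsingular, with

$$T=X(x(\theta))+O(\varepsilon),\qquad S_i=I+O(\varepsilon).$$

The constants do not depend on $\theta$, the weights, $t$, or the orderings. So, if $\varepsilon$ was chosen small enough,

$$\Phi=\bigl(TS_i-X(x(\theta))\bigr)_{i=1}^{n-1}\in\Theta.$$

The zeros need not admit a continuous ordering, so we use all orderings at once. Maxwell's fixed point theorem [10], applied to a ball, states:

> If $\Theta$ is a closed Euclidean ball and $\Psi:\Theta\to\Theta^\mu/\mathfrak S_\mu$ is a continuous map into the space of unordered $\mu$-tuples, then some $\theta$ is a member of $\Psi(\theta)$.

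Let $\Psi(\theta)$ consist of the values of $\Phi$ for all $\mu=((n-1)!)^{n-1}$ choices of orderings. The value $\Phi$ depends continuously on $\theta$ and the ordered zeros, and the unordered zeros depend continuously on $\theta$. Hence $\Psi$ is continuous.

At a fixed point, some choice of orderings gives $TS_i=G_i(\theta)$ for every $i$. With that choice set

$$A=t^{-1}TCT^{-1}.$$

The eigenvalues of $A$ are $\lambda_1,\dots,\lambda_n$, and

$$AK_k(A,b_i)=TV^i_k=TS_iW^i_k=G_iW^i_k.$$

In view of (9), this establishes the main result.

**Theorem 2.4.** *Let $1\le s\le n-1$. Let $b_1,\dots,b_s\in\mathbb C^n$ be linearly independent, and let $f_1,\dots,f_s$ be curves with $f_i(0)=\|b_i\|$. Assume (A) or (B). Then for any nonzero complex numbers $\lambda_1,\dots,\lambda_n$, not necessarily distinct, there is a matrix $A\in\mathbb C^{n\times n}$ with these eigenvalues such that GMRES$(A,b_i)$ generates $f_i$ for every $i$.*

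Assumption (A) holds for any orthogonal vectors if each curve decreases at its first step. Later steps may stagnate in any pattern.

For arbitrary independent vectors, note that $m_i>n-s$ when $i\ge2$. Any values $\|b_i\|=f_i(0)>\dots>f_i(n-s)>0$ can therefore be continued to curves satisfying (B). This proves the last statement of the abstract.

## 3. An obstruction to prescribing n convergence curves

The construction used one direction outside the span of the right-hand sides. For orthogonal right-hand sides and $n\ge3$, no spectrum allows this direction to be dispensed with.

**Theorem 3.1.** *Let $n\ge3$, let $b_1,\dots,b_n$ be nonzero and pairwise orthogonal, and let $\lambda_1,\dots,\lambda_n$ be nonzero. For every sufficiently small $\varepsilon>0$, there is no matrix $A$ with these eigenvalues for which the residual norms $f_i(k)$ of GMRES$(A,b_i)$ satisfy*

$$f_i(1)=\varepsilon\|b_i\|,\qquad f_i(n-1)\ge(1-\varepsilon)f_i(1),\qquad i=1,\dots,n. \tag{12}$$

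*Proof.* After scaling the vectors and making a unitary change of basis, we have $b_i=e_i$. Suppose that such matrices exist along a sequence $\varepsilon\to0$. The first condition gives

$$A=(I+V)\operatorname{diag}(a_1,\dots,a_n),\qquad a_i\ne0,\quad V\to0.$$

Pass to a subsequence on which each $a_i$ converges or tends to infinity. Suppose exactly $k\ge1$ of them tend to infinity. The sum of the principal minors of order $k$, divided by the product of these $k$ numbers, then tends to 1. This is impossible, since the eigenvalues fix that sum. Hence $A\to\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, after renumbering the eigenvalues.

Let $y_i$ be the first residual for $e_i$. Along a further subsequence, $y_i/\varepsilon$ tends to a unit vector $u_i=(u_{ij})_j$. Since $y_i\perp(I+V)e_i$, we have $u_{ii}=0$.

If $\deg q\le n-2$ and $q(0)=1$, the minimization property gives $\|q(A)y_i\|\ge f_i(n-1)$. In the limit, $\|q(\Lambda)u_i\|\ge1$. Thus $u_i$ is orthogonal to $\Lambda u_i,\dots,\Lambda^{n-2}u_i$, which means that

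$$\sum_{j\ne i}|u_{ij}|^2q(\lambda_j)=q(0)\qquad(\deg q\le n-2). \tag{13}$$

If the nonzero weights in (13) involved at most $n-2$ distinct eigenvalues, a polynomial vanishing at them and equal to 1 at the origin would contradict (13). So $u_{ij}\ne0$ for $j\ne i$, and the $\lambda_j$ with $j\ne i$ are distinct. As $i$ is arbitrary and $n\ge3$, all the eigenvalues are distinct. Lagrange interpolation now gives

$$|u_{ij}|^2=\prod_{l\ne i,j}(1-\lambda_j/\lambda_l)^{-1}.$$

For distinct $i,j,k$ it follows that

$$\frac{\lambda_j^{-1}-\lambda_i^{-1}}{\lambda_j^{-1}-\lambda_k^{-1}}=\frac{|u_{ij}|^2}{|u_{kj}|^2}>0.$$

But the product of the left sides for $(i,j,k)=(2,1,3),(3,2,1),(1,3,2)$ equals $-1$. ∎

Strictly decreasing curves can satisfy (12). Thus, for every $n\ge3$ and every nonzero spectrum, the largest number of orthogonal right-hand sides for which all strictly decreasing curves can be prescribed independently is exactly $n-1$.

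## 4. Conclusions and open questions

The freedom found in [4] for one right-hand side persists for $n-1$ orthogonal right-hand sides at once, provided each curve decreases at its first step. In particular, for $n\ge3$, the eigenvalues and such curves for $n-2$ orthogonal right-hand sides exclude no strictly decreasing curve for a further orthogonal right-hand side. For a full orthogonal basis, the spectrum does restrict the curves.

Several questions are not settled here. We do not know whether (A) and (B) can be dropped when $s\le n-1$. The excluded cases include complete stagnation for several right-hand sides, and very slow convergence for several nonorthogonal ones. We also do not know whether the matrix can be chosen real when the right-hand sides are real and the spectrum is closed under conjugation. Finally, the proof uses widely separated scales and gives no useful bound on the condition number of the matrix.
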